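\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{\bf Remark}
\newtheorem*{sketch}{\bf Proof sketch}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{One Norm Matches the Sample Complexity of Any List of Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
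\maketitle

\begin{abstract}
The number of Gaussian measurements needed by total variation (TV) minimization varies widely among signals of equal gradient sparsity, and on some of them another regularizer does far better. We prove that one never has to choose. For every countable list of seminorms with prior weights, there is a single norm that competes on every signal with the best member of the list for that signal. Its sample complexity is at most a universal constant times the sum of three terms: the sample complexity of that member, the logarithm of its inverse weight, and the double logarithm of its condition number. Each term is necessary. The same construction derandomizes random regularizers, reduces the worst case over a signal model to the average case, and merges nonexpansive denoisers into one proximal map. The main tool is a new inequality of Brunn--Minkowski type for the Gaussian measure. These are existence results, and we do not claim that the norm is efficiently computable.
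\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} compressed sensing, a structured vector $x\in\R^n$ is observed through $y=Ax+e$, where $A\in\R^{m\times n}$ has few rows and $\|e\|\le\eta$. One selects a convex regularizer $f$ and solves
\begin{equation}\label{eq:program}
\mathsf P_f:\qquad \min_{z\in\R^n} f(z)\quad\text{s.t.}\quad \|y-Az\|\le\eta .
\end{equation}
Standard choices are the $\ell_1$ norm of synthesis coefficients, the analysis seminorm $\|\Omega z\|_1$, and the nuclear norm. When $\Omega$ takes differences of neighboring entries, $\|\Omega z\|_1$ is the total variation.

For Gaussian $A$, the program $\mathsf P_f$ starts to succeed when $m$ passes the statistical dimension of the descent cone of $f$ at $x$ \cite{almt}. For one-dimensional TV and a signal with $s$ jumps, Daei, Haddadi and Amini \cite{dha} bounded this threshold by proving
\begin{equation}\label{eq:dha}
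\inf_{t\ge0}\E\dist^2\big(g,t\,\partial\|\cdot\|_{\rm TV}(x)\big)\le n-\frac{3(n-1-s)^2}{\pi(2n+s-4)} .
\end{equation}
Their aim was a measurement count that depends only on the gradient sparsity. However, the threshold of TV depends strongly on where the jumps are. It is $O(s\log^2 n)$ for evenly spread jumps \cite{gms}, and at least of order $\sqrt{sn}$ for adjacent jumps of alternating sign \cite{cx}. The latter signals are sparse in the Haar basis, so a different regularizer recovers them easily.

The right regularizer therefore depends on the unknown signal. This suggests a general question. \emph{Given many regularizers, is there one convex function that, on every signal, does about as well as the best of them?}

The obvious combinations fail. Let $f_j$ be the distance to the $j$th coordinate axis, so that $f_j$ recovers the points of that axis from one measurement. The pointwise minimum of the $f_j$ is not convex, and their infimal convolution is zero. The subgradients of their sum at a point of an axis lie within an angle $1/(n-1)$ of that axis, so the sum needs $n-O(1)$ measurements. In this example the $\ell_1$ norm does the job with $O(\log n)$ measurements. We show that every list has such a norm, however its members are positioned relative to each other.

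\subsection{Related Works}
The bound \eqref{eq:dha} improves on \cite{krz}. That its left-hand side locates the TV phase transition was shown in \cite{zxcl}, building on \cite{fm}. Kelner et al.\ \cite{kkmr} study how much can be gained by changing the analysis operator, with the passage from TV to Haar coefficients as their first example.

Several works combine regularizers by a fixed formula. Lower bounds for sums and maxima of norms appear in \cite{ojfeh,mhwg,ksj}. They concern signals that have all the structures at once, whereas ours have one unknown structure from a list. Convex demixing \cite{mt} treats structures in random relative orientation, and the atomic norm bounds of \cite{rrn} treat unions of subspaces and depend on their relative position. Traonmilin, Gribonval and Vaiter \cite{tgv} ask for the best convex regularizer of a given model and obtain answers for sparse and low-rank models.

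Our bound has the form of an oracle inequality in model selection \cite{bm} or aggregation \cite{lb}. Those procedures select or average separate estimates, while here the selection is done by one convex penalty. The closest precedent we know is the sorted $\ell_1$ norm, which adapts to an unknown sparsity level \cite{sc}. We know of no earlier result of this kind for general lists. The connection between phase transitions and denoising that we use comes from \cite{djm,oh}.

Our Gaussian inequality is proved by the transport method of \cite{tal,mccann,ce}. The repeated removal of caps in our construction is in the spirit of the floating body \cite{sw}.

\subsection{Outline of the paper}
Section~\ref{sec:geom} collects facts from convex geometry. Section~\ref{sec:main} states the main theorems and their consequences. Section~\ref{sec:sharp} tests the bounds on two examples, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

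\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The vector $g$ is standard Gaussian in $\R^n$, and $\gamma$ is its law. Logarithms are natural, and $C$ denotes universal constants. A \emph{sublinear function} is the support function $F(z)=\sup_{w\in\cC}\ip wz$ of a nonempty closed convex set $\cC$; it may take the value $+\infty$. The \emph{condition number} $\chi(f)$ of a seminorm with kernel $\cW$ is the ratio of the largest to the smallest value of $f$ on the unit sphere of $\cW^\perp$. We set $\chi(0)=1$.

\section{Convex Geometry}\label{sec:geom}
\subsection{Descent Cones}
For a convex function $f$, put
\[
\cD(f,x)=\bigcup_{t>0}\{h: f(x+th)\le f(x)\}.
\]
The polar of this cone contains $\partial f(x)$. It equals $\cone\partial f(x)$ if $f$ is finite and $0\notin\partial f(x)$ \cite[Sec.~23]{rock}. If $F$ is the support function of $\cC$, then
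\begin{equation}\label{eq:face}
\partial F(x)=\{w\in\cC:\ip wx=F(x)\}.
\end{equation}
This set is unchanged when $x$ is multiplied by a positive scalar.

\subsection{Statistical Dimension}
For $\cK\subseteq\R^n$ define
\[
\Delta(\cK)=\E\dist^2(g,\cK),\qquad \Delta(\emptyset)=\infty .
\]
The statistical dimension of a convex cone $\cC$ with polar $\cC^\circ$ is \cite{almt}
\begin{equation}\label{eq:delta}
\delta(\cC)=\Delta(\cC^\circ)=\E\sup_{h\in\cC}\big(2\ip gh-\|h\|^2\big).
\end{equation}
We abbreviate $\delta(f,x)=\delta(\cD(f,x))$. Thus
\begin{equation}\label{eq:compare}
\delta(f,x)\le\Delta(\partial f(x)).
\end{equation}
Let $A$ have independent standard Gaussian entries. By \cite[Cor.~3.5]{tropp}, if $t,\tau>0$ and $m>(\sqrt{\delta(f,x)}+t+\tau)^2+1$, then with probability at least $1-e^{-t^2/2}$ every solution of $\mathsf P_f$ is within $2\eta/\tau$ of $x$.

\section{Main result}\label{sec:main}
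\begin{thm}\label{thm:main}
Let $f_1,f_2,\dots$ be finitely or countably many seminorms on $\R^n$, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$. There is a norm $f$ on $\R^n$ such that, for every $x\ne0$,
\[
\delta(f,x)\le\Delta(\partial f(x))\le m_*(x),
\]
where
\begin{equation}\label{eq:main}
m_*(x)=C\inf_j\Big\{\delta(f_j,x)+\log\frac1{\pi_j}+\log\big(2+\log\chi(f_j)\big)\Big\}.
\end{equation}
Consequently, let $A$ be standard Gaussian with
\[
m>\big(\sqrt{m_*(x)}+t+\tau\big)^2+1 .
\]
With probability at least $1-e^{-t^2/2}$, every solution $\hat x$ of $\mathsf P_f$ satisfies $\|\hat x-x\|\le2\eta/\tau$.
\end{thm}

The norm depends only on the list and the weights, and $C$ does not depend on $n$. Theorem~\ref{thm:main} follows from a sharper statement about $\Delta$, the quantity that is estimated in \eqref{eq:dha}. In this form no condition number appears.

\begin{thm}\label{thm:delta}
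Fix $0<\eps\le\frac12$, and put $a=1+\eps^{-2}$ and $b=2/(1-\eps)$.

\emph{(a)} Let $F$ be a random sublinear function such that $\Delta(\partial F(x))$ is measurable for each $x$. There is a deterministic norm $f$ such that, for all $x\neq0$ and $r\ge0$,
\begin{equation}\label{eq:random}
\Delta(\partial f(x))\le ar+b\log\frac{3}{\mathbb P\{\Delta(\partial F(x))\le r\}} .
\end{equation}

\emph{(b)} Let $\Sigma\subseteq\R^n\setminus\{0\}$, $r\ge0$ and $0<p\le1$. Suppose that for every finitely supported probability measure $\mu$ on $\Sigma$, some sublinear $F$ satisfies $\mu\{x:\Delta(\partial F(x))\le r\}\ge p$. Then some norm $f$ satisfies
\[
\Delta(\partial f(x))\le ar+b\log(3/p)\quad\text{for all }x\in\Sigma .
\]
\end{thm}

In particular, take $\eps=\frac12$, let $F=F_j$ with probability $\pi_j$, and put any remaining mass on $F=0$. Then
\begin{equation}\label{eq:list}
\Delta(\partial f(x))\le\inf_j\Big\{5\,\Delta(\partial F_j(x))+4\log\frac3{\pi_j}\Big\}.
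\end{equation}

\begin{sketch}
We construct the dual unit ball of $f$, whose faces are the subdifferentials of $f$. Starting from a Euclidean ball, we cut off every cap whose value of $\Delta$ exceeds the target for its direction. All faces of the limit then meet their targets, provided that something is left. To see that it is, shrink each removed cap by $\eps$ and add the subdifferential of $F$ in the direction of that cap. For a fixed $F$ these sets are pairwise disjoint. Lemma~\ref{lem:bm} below shows that, on average, they have much larger Gaussian measure than the caps. Hence the caps have small total measure.
\end{sketch}
The full arguments are in Appendices~\ref{app:main}--\ref{app:bm}.

We now return to TV. Let $\Omega$ be the difference operator of a connected simple graph with $n\ge2$ vertices and $N$ edges. For a set $\cE$ of edges, let ${\rm TV}_\cE(z)=\sum_{i\notin\cE}|(\Omega z)_i|$ be the total variation in which the edges of $\cE$ are not penalized.

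\begin{cor}\label{cor:tv}
There is a norm $f$ such that, for every $x\neq0$,
\[
\delta(f,x)\le C\min_{\cE}\Big\{\delta({\rm TV}_\cE,x)+|\cE|\log\frac{eN}{|\cE|}+\log(2+\log n)\Big\},
\]
where the middle term is zero for $\cE=\emptyset$.
\end{cor}

\begin{rem}
With $\cE=\emptyset$, the corollary says that $f$ is never worse than TV, up to a constant factor and a $\log\log n$ term. Now let $x$ have $s\ge1$ jumps and let $\cE$ be their set. Then $\cD({\rm TV}_\cE,x)$ is a subspace of dimension at most $s+1$. So the same norm recovers any one-dimensional signal with $s$ jumps from $O(s\log(en/s))$ measurements, wherever the jumps are.
\end{rem}

The competitors need not be given by convex penalties. Let $G:\R^n\to\R^n$ be any $1$-Lipschitz map, used at noise level $\sigma$ as the denoiser $y\mapsto\sigma G(y/\sigma)$. Its normalized risk at $x$ for small noise is
\[
R(G,x)=\liminf_{t\to\infty}\E\|G(tx+g)-tx\|^2 .
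\]

\begin{cor}\label{cor:den}
Let $G_1,G_2,\dots$ be $1$-Lipschitz, with weights $\pi_j$ as above. There is a norm $f$ such that, for all $x\ne0$ and $\sigma>0$, both $\delta(f,x)$ and $\sigma^{-2}\E\|{\rm prox}_{\sigma f}(x+\sigma g)-x\|^2$ are at most
\[
\inf_j\big\{5R(G_j,x)+4\log(3/\pi_j)\big\}.
\]
Here ${\rm prox}_{\sigma f}(y)=\arg\min_z\{\frac12\|y-z\|^2+\sigma f(z)\}$.
\end{cor}

\subsection{Discussion}
No decomposability, polyhedrality or incoherence is assumed. A list may mix isotropic and higher-order TV, analysis seminorms, and nuclear norms of many rearrangements of the signal. It may even contain every seminorm that has a description in a fixed prefix-free code, with weight $2^{-\ell}$ for a description of length $\ell$. The resulting norm is universal: it competes with each such seminorm at an extra cost of order $\ell+\log(2+\log\chi)$.

Theorem~\ref{thm:delta} also changes what has to be proved when a regularizer is sought for a new model. By part (a), it suffices to find a random regularizer with $\Delta\le r$ at each fixed signal with probability $e^{-r}$. By part (b), it suffices to serve a fraction $e^{-r}$ of each prior. In either case one norm has $\Delta=O(r+1)$ on the whole model.

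The guarantees are nonuniform, as in \cite{dha}: the norm is the same for all signals, but the probability over $A$ refers to a fixed signal. The construction uses infinitely many cuts and gives no polynomial-time algorithm.

\section{Examples and Lower Bounds}\label{sec:sharp}
We examine the tightness of the bounds on two explicit examples. The lower bounds hold for all finite convex functions, not only for norms.

\begin{thm}\label{thm:lower}
\emph{(a)} Let $\R^n$ be the orthogonal sum of $q\ge2$ subspaces $\cV_j$ of dimension $k$. Every convex $f:\R^n\to\R$ has a nonzero point $x\in\bigcup_j\cV_j$ at which
\[
\delta(f,x)\ge\max\big\{(2-1/q)(k-1),\ (2-o(1))\log q\big\},
\]
where $o(1)$ depends only on $q$ and vanishes as $q\to\infty$.

\emph{(b)} For every $n\ge3$ there are two norms $f_1,f_2$ on $\R^n$ with $\log(2+\log\chi(f_j))\le Cn$, and a finite set $\cS\subset\R^n\setminus\{0\}$, such that
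\[
\min\{\delta(f_1,x),\delta(f_2,x)\}\le170\quad\text{for all }x\in\cS,
\]
while every convex $f:\R^n\to\R$ has $\delta(f,x)\ge(n-2)/4$ at some $x\in\cS$.
\end{thm}

In part (a), take $f_j=\dist(\cdot,\cV_j)$, and let $F_j$ be the support function of $\cV_j^\perp$. Then $\chi(f_j)=1$ and $\delta(f_j,x)=\Delta(\partial F_j(x))=k$ on $\cV_j$. So the first two terms of \eqref{eq:main} are necessary. Moreover, neither coefficient in \eqref{eq:random} can be smaller than $2$. Our coefficient $b$ tends to this value as $\eps\to0$.

Part (b) shows that the double logarithm in \eqref{eq:main} has the correct order. Without a term of this kind the theorem is false, even for two norms.

\section{Conclusion}\label{sec:concl}
Up to a constant factor and two necessary additive terms, the pointwise minimum of the Gaussian sample complexities of any list of seminorms is achieved by a single norm. In particular, TV can be replaced by a norm that keeps its performance on favorable signals and removes its $\sqrt{sn}$ worst case. It remains open which lists admit an efficiently computable norm of this kind, and whether a similar theorem holds for uniform recovery. The best coefficient of $r$ in \eqref{eq:random} lies between $2$ and $5$.

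\appendices
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
We deduce the theorem from \eqref{eq:list}, which is proved independently in the next two subsections.

\emph{Step 1: one scale suffices.} Let $\cK$ be nonempty, compact and convex, with $0\notin\cK$. We claim that some $t_0\ge0$ satisfies
\begin{equation}\label{eq:tune}
\Delta(t_0\cK)^{1/2}\le\Delta(\cone\cK)^{1/2}+2 .
\end{equation}
A similar comparison is proved under a decomposability assumption in \cite[Prop.~1]{fm}. Put
\[
d_t^-=\min_{0\le u\le t}\dist(g,u\cK),\qquad d_t^+=\min_{u\ge t}\dist(g,u\cK).
\]
The function $u\mapsto\dist(g,u\cK)$ is convex. Hence one of $d_t^\pm$ is its global minimum and the other is its value at $t$, so that
\[
|d_t^+-d_t^-|=\dist(g,t\cK)-\dist(g,\cone\cK).
\]
The mean of $d_t^+-d_t^-$ is continuous in $t$, is nonpositive at $0$, and tends to $+\infty$. Let $t_0$ be a zero of it. Since $d_{t_0}^+-d_{t_0}^-$ is $2$-Lipschitz in $g$, the Gaussian Poincar\'e inequality bounds its second moment by $4$. This proves \eqref{eq:tune}.

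\emph{Step 2: the scale may be rounded up.} For convex $\cK$ and $u\ge1$,
\begin{equation}\label{eq:scale}
\Delta(u\cK)\le u^2\Delta(\cK).
\end{equation}
Indeed, let $g'$ be an independent copy of $g$. Then $\tilde g=g/u+\sqrt{1-u^{-2}}\,g'$ is standard Gaussian and $g=\E[u\tilde g\mid g]$. Apply Jensen's inequality to the convex function $\dist^2(\cdot,u\cK)$.

\emph{Step 3: the list.} Let $\cW_j$ be the kernel of $f_j$ and $\chi_j=\chi(f_j)$. Rescale $f_j$ so that
\[
\chi_j^{-1}\dist(z,\cW_j)\le f_j(z)\le\dist(z,\cW_j).
\]
Apply \eqref{eq:list} to the functions $2^if_j$, $i\ge0$, with weights $\pi_j/((i+2)(i+3))$, together with the support functions of the $\cW_j^\perp$, with weights $\pi_j/2$. The weights sum to at most one.

Fix $j$ and $x\ne0$. If $x\in\cW_j$, the last function has subdifferential $\cW_j^\perp$ at $x$. Since $\Delta(\cW_j^\perp)=\dim\cW_j=\delta(f_j,x)$, the required bound follows.

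Otherwise, let $\cK=\partial f_j(x)$ and $r=\sqrt{\delta(f_j,x)}+2$. Let $v$ be the unit vector along the projection of $x$ on $\cW_j^\perp$. Every $w\in\cK$ has $\|w\|\le1$ and $\ip wv\ge1/\chi_j$. Step 1 gives $t_0$ with $\Delta(t_0\cK)\le r^2$. Taking expectations in $\dist(g,t_0\cK)\ge t_0/\chi_j-\ip gv$ gives $t_0\le\chi_jr$.

Let $i\ge0$ be the least integer with $2^i\ge t_0$, so that $i\le1+\log_2(\chi_jr)$. If $t_0\ge1$, then $\Delta(2^i\cK)\le4r^2$ by \eqref{eq:scale}. If $t_0<1$, then $i=0$ and $\Delta(\cK)^{1/2}\le r+1\le2r$, because $\cK$ lies in the unit ball. In both cases
\[
\Delta(\partial f(x))\le20r^2+4\log\frac{3(i+2)(i+3)}{\pi_j}.
\]
Since $i+3\le Cr(2+\log\chi_j)$, this proves \eqref{eq:main}. The remaining claims follow from \eqref{eq:compare} and the recovery bound in Section~\ref{sec:geom}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:delta}}\label{app:delta}
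\begin{proof}
We use the following inequality, proved in Appendix~\ref{app:bm}.

\begin{lem}\label{lem:bm}
Let $\cN\subseteq\R^n$ be convex with $\gamma(\cN)>0$, and let $\cK$ be nonempty, closed and convex. With $\eps,a,b$ as in Theorem~\ref{thm:delta},
\begin{equation}\label{eq:bm}
\gamma(\eps\cN+\cK)\ge\gamma(\cN)\exp\Big(\frac{\Delta(\cN)-a\,\Delta(\cK)}{b}\Big).
\end{equation}
\end{lem}

For $\cK=\R^n$ and $\eps\to0$, this reduces to the consequence $\Delta(\cN)\le2\log(1/\gamma(\cN))$ of Talagrand's inequality \cite{tal}.

\emph{Step 1: a common formulation.} Let $\cX$ be a nonempty set of unit vectors and let $\kappa:\cX\to[0,\infty)$. Assume that for every finitely supported probability measure $\mu$ on $\cX$, some sublinear $F$ satisfies
\begin{equation}\label{eq:hyp}
\int\exp\Big(\frac{\kappa(x)-a\,\Delta(\partial F(x))}{b}\Big)\,d\mu(x)\ge3 .
\end{equation}
We will construct a norm $f$ with $\Delta(\partial f(x))\le\kappa(x)$ on $\cX$.

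This implies both parts. For (b), let $\cX$ be the set of directions of $\Sigma$ and $\kappa=ar+b\log(3/p)$. For (a), put
\[
Z(x)=\E_F\,e^{-a\Delta(\partial F(x))/b},\qquad\kappa(x)=b\log\frac3{Z(x)},
\]
and let $\cX$ be the set of unit vectors with $Z>0$. The left side of \eqref{eq:hyp} has mean $3$ over $F$, so \eqref{eq:hyp} holds for some realization. Finally, $Z(x)\ge e^{-ar/b}\,\mathbb P\{\Delta(\partial F(x))\le r\}$ gives \eqref{eq:random}. Where $Z=0$ there is nothing to prove.

\emph{Step 2: removing caps.} Choose a countable set $\cX_0\subseteq\cX$ such that $\{(x,\kappa(x)):x\in\cX_0\}$ is dense in the graph of $\kappa$. Let $(x_i,\beta_i)_{i\ge1}$ be a sequence in which every pair $(x,\beta)$, with $x\in\cX_0$ and $\beta$ a positive rational, occurs infinitely often. Let $\cQ_0$ be a closed ball centered at the origin with $\gamma(\cQ_0)>2/3$. At step $i$, consider the cap
\[
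\cN_i=\{w\in\cQ_{i-1}:\ip w{x_i}>\beta_i\}.
\]
If $\Delta(\cN_i)>\kappa(x_i)$, call $i$ a \emph{cut} and set $\cQ_i=\cQ_{i-1}\setminus(\cN_i\cup-\cN_i)$. Otherwise set $\cQ_i=\cQ_{i-1}$. The sets $\cQ_i$ and $\cQ=\bigcap_i\cQ_i$ are compact, convex and symmetric.

\emph{Step 3: little mass is removed.} Let $\mathcal I$ be a finite nonempty set of cuts with $\gamma(\cN_i)>0$, and put $\Gamma=\sum_{i\in\mathcal I}\gamma(\cN_i)$. Let $\mu$ give mass $\gamma(\cN_i)/\Gamma$ to $x_i$, adding the masses of repeated points. Take $F$ as in \eqref{eq:hyp}, and put $\cK_i=\partial F(x_i)$.

The sets $\eps\cN_i+\cK_i$, $i\in\mathcal I$, are pairwise disjoint. To see this, let $i<l$, and take $w\in\cN_i$, $v\in\cK_i$, $w'\in\cN_l$ and $v'\in\cK_l$. Since $w'\in\cQ_i$, \eqref{eq:face} gives
\[
\ip{\eps w+v}{x_i}>\eps\beta_i+F(x_i)\ge\ip{\eps w'+v'}{x_i}.
\]
Lemma~\ref{lem:bm}, the definition of a cut, and \eqref{eq:hyp} now yield
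\begin{align*}
1&\ge\sum_{i\in\mathcal I}\gamma(\eps\cN_i+\cK_i)\\
&\ge\sum_{i\in\mathcal I}\gamma(\cN_i)\,e^{(\kappa(x_i)-a\Delta(\cK_i))/b}\ge3\Gamma .
\end{align*}
Terms with $\cK_i=\emptyset$ vanish in both sums. Thus all the removed caps and their reflections have total measure at most $2/3$, and $\gamma(\cQ)>0$. So $\cQ$ has interior points, and its support function $f$ is a norm.

\emph{Step 4: every face meets its target.} Fix $x\in\cX$. By the choice of $\cX_0$ and the continuity of $f$, there is a sequence of indices $i\to\infty$ along which
\[
x_i\to x,\quad\kappa(x_i)\to\kappa(x),\quad\beta_i<f(x_i),\quad\beta_i\to f(x).
\]
None of these indices is a cut, because a cut forces $f(x_i)\le\beta_i$. Hence $\Delta(\cN_i)\le\kappa(x_i)$ along the sequence. Every limit point $w$ of points $w_i\in\cN_i$ lies in $\cQ$ and satisfies $\ip wx\ge f(x)$, so $w\in\partial f(x)$. As all caps lie in the compact set $\cQ_0$,
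\[
\dist(g,\partial f(x))\le\liminf_i\dist(g,\cN_i).
\]
Fatou's lemma gives $\Delta(\partial f(x))\le\kappa(x)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bm}}\label{app:bm}
\begin{proof}
Put $\rho=1-\eps$. Let $T$ be the Brenier map from $\gamma$ to $\gamma$ conditioned on $\cN$. We use these standard facts.
\begin{itemize}
\item $T$ is the gradient of a convex function, and it is injective on a Borel set of full measure \cite{brenier}.
\item Since $\cN$ is convex, $T$ is $1$-Lipschitz \cite{caff}.
\item Almost everywhere, $T(g)\in\cN$, the Jacobian matrix $J=DT$ is symmetric positive definite, and the Monge--Amp\`ere equation holds \cite{mccann}:
\begin{equation}\label{eq:ma}
\gamma(\cN)=e^{(\|g\|^2-\|T(g)\|^2)/2}\det J(g).
\end{equation}
\end{itemize}

\emph{Step 1: a map into $\eps\cN+\cK$.} Let $P$ be the nearest-point projection onto $\cK$. It is also the $1$-Lipschitz gradient of a convex function. Define
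\[
U(g)=\E_{g'}P\big(\rho g+\sqrt{1-\rho^2}\,g'\big),\qquad Y=\eps T+U,
\]
where $g'$ is an independent copy of $g$. By convexity, $U(g)\in\cK$. Also $DU=\rho B$, where $B$ is symmetric and $0\preceq B\preceq I$. Therefore, almost everywhere, $Y(g)\in\eps\cN+\cK$ and
\[
M:=DY=\eps J+\rho B\succ0 .
\]

If $Y(z)=Y(z')$, monotonicity of $T$ and $U$ forces $\ip{T(z)-T(z')}{z-z'}=0$. For the gradient of a differentiable convex function, this implies $T(z)=T(z')$. So the Lipschitz map $Y$ is injective on a set of full measure, and the area formula gives
\[
\gamma(\eps\cN+\cK)\ge\E\big[e^{(\|g\|^2-\|Y\|^2)/2}\det M\big].
\]
Write $\Lambda=\log(\gamma(\eps\cN+\cK)/\gamma(\cN))$. By \eqref{eq:ma} and Jensen's inequality,
\[
\Lambda\ge\E\Big[\frac{\|T\|^2-\|Y\|^2}2+\log\det M-\log\det J\Big].
\]
All terms are integrable, by \eqref{eq:ma} and $\eps J\preceq M\preceq I$.

\emph{Step 2: the determinants.} Gaussian integration by parts gives $\E\ip g{T-Y}=\E\tr(J-M)$. Concavity of $\log\det$ gives $\log\det M-\log\det J\ge-\tr(M^{-1}(J-M))$. Hence
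\begin{multline}\label{eq:lambda}
\Lambda\ge\tfrac12\E\|T-g\|^2-\tfrac12\E\|Y-g\|^2\\
+\E\tr\big((I-M^{-1})(J-M)\big).
\end{multline}
We have $J-M=(\rho/\eps)(M-B)$. Expanding the squares shows that
\begin{align*}
&\tr\big((I-M^{-1})(M-B)\big)\\
&\quad=\|M^{1/2}-M^{-1/2}B^{1/2}\|_F^2-\|I-B^{1/2}\|_F^2\\
&\quad\ge-\|I-B\|_F^2 .
\end{align*}
Put $H(g)=U(g)/\rho-g$. Then $DH=B-I$ and $Y-g=\eps(T-g)+\rho H$, so
\[
\|Y-g\|^2\le\eps\|T-g\|^2+\rho\|H\|^2 .
\]
Substitute these bounds in \eqref{eq:lambda} and use $\E\|T-g\|^2\ge\Delta(\cN)$. We obtain
\begin{equation}\label{eq:lambda2}
\Lambda\ge\frac\rho2\Big(\Delta(\cN)-\E\|H\|^2-\frac2\eps\,\E\|DH\|_F^2\Big).
\end{equation}

\emph{Step 3: the effect of smoothing.} Expand $P(g)-g=\sum_{k\ge0}R_k(g)$ into Hermite components of degree $k$, and put $r_k=\E\|R_k\|^2$. Then $\sum_kr_k=\Delta(\cK)$. The averaging that defines $U$ multiplies the component of degree $k$ by $\rho^k$, so $H=\sum_k\rho^{k-1}R_k$. It follows that
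\[
\E\|H\|^2+\frac2\eps\,\E\|DH\|_F^2=\sum_{k\ge0}\rho^{2k-2}\Big(1+\frac{2k}\eps\Big)r_k .
\]
We claim that each coefficient is at most $a=1+\eps^{-2}$. For $k=0$ it is $\rho^{-2}\le4$. For $k\ge1$ we have $(2k-1)\eps\rho^{2k-2}\le\frac12$. This is the assumption $\eps\le\frac12$ when $k=1$, and for $k\ge2$ it follows by maximizing the left side at $\eps=1/(2k-1)$. Thus $2k\rho^{2k-2}/\eps\le\eps^{-2}$, which proves the claim. Since $\rho/2=1/b$, \eqref{eq:lambda2} gives \eqref{eq:bm}.
\end{proof}

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary \ref{cor:tv}]
The kernel $\cW$ of ${\rm TV}_\cE$ consists of the signals that are constant on each component of the graph with $\cE$ deleted. Two entries of $z$ in the same component differ by at most ${\rm TV}_\cE(z)$. Hence
\[
n^{-1/2}\dist(z,\cW)\le{\rm TV}_\cE(z)\le\sqrt2\,N\dist(z,\cW),
\]
and $\chi({\rm TV}_\cE)\le n^3$. Apply Theorem~\ref{thm:main} with $\pi_\cE=2^{-|\cE|-1}\big/\binom N{|\cE|}$.
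\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:den}]
Let $G$ be $1$-Lipschitz, so that $V(z)=z-G(z)$ is monotone. Let $F$ be the support function of the closed convex hull of the range of $V$. Put $w_t=V(tx+g)$, and note that $\|g-w_t\|=\|G(tx+g)-tx\|$. For every $z$,
\[
\ip{w_t-V(z)}{x+(g-z)/t}\ge0 .
\]
So each limit point $w$ of $w_t$, as $t\to\infty$, satisfies $\ip wx\ge F(x)$ and belongs to $\partial F(x)$. Fatou's lemma gives $\Delta(\partial F(x))\le R(G,x)$.

Apply \eqref{eq:list} to the functions $F_j$ obtained in this way from the $G_j$. The bound on $\delta(f,x)$ follows from \eqref{eq:compare}. For the risk, use that ${\rm prox}_{\sigma f}$ is $1$-Lipschitz and sends $x+\sigma w$ to $x$ for every $w\in\partial f(x)$. As in \cite{oh}, the error is therefore at most $\sigma\dist(g,\partial f(x))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
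Both parts use one observation. If $x$ maximizes a convex function $f$ over a compact set $\cS$, then $\cD(f,x)$ contains the convex cone generated by $\cS-x$.

\emph{Part (a).} Let $\cS$ be the union of the unit spheres of the $\cV_j$, and suppose that the maximizer $x$ lies in $\cV_1$. The closure of $\cD(f,x)$ contains $\cV_1\cap x^\perp$, and it contains $z-x$ for every $z$ in the convex hull of $\cS$.

For $1\le r\le q-1$, form $r$ disjoint groups of $\lfloor(q-1)/r\rfloor$ of the other subspaces. In each group select the subspace on which the projection of $g$ is longest. Let $\nu$ be the expected length of a selected projection, and let $z$ be the average of the $r$ selected projections after normalization. Then $z\perp\cV_1$, $\|z\|^2=1/r$ and $\E\ip gz=\nu$. Let $g_0$ be the projection of $g$ on $\cV_1\cap x^\perp$. Taking $h=g_0+t(z-x)$ in \eqref{eq:delta} and optimizing over $t\ge0$ gives
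\[
\delta(f,x)\ge k-1+\frac r{r+1}\,\nu^2 .
\]
For $r=q-1$ we have $\nu^2\ge k-1$, since the length of a standard Gaussian vector has variance at most one. For $r=\lfloor\log q\rfloor$, keeping one coordinate in each subspace gives $\nu\ge(1-o(1))\sqrt{2\log q}$.

\emph{Part (b): the set.} Put $d=n-2$ and $\ell=2^d$. Let $L=C_0d^2\ell^2$, where $C_0$ is a large universal integer, and let $\alpha=9^{-L}/100$. Let $(\xi_i)_{i\in\mathbb Z}$ run through $\{-1,1\}^d$ with period $\ell$. For $|i|\le L$, put $s_i=i/L$ and
\[
p_i=\Big(1-\frac{\alpha s_i^2}2,\ \alpha s_i,\ \frac{\alpha\,\xi_i}{Ld}\Big)\in\R\times\R\times\R^d .
\]
Let $p_i'$ be $p_i$ with its first two coordinates exchanged, and let $\cS=\{\pm p_i,\pm p_i':|i|\le L\}$.

\emph{The lower bound.} By symmetry, it suffices to show that the convex cone $\cC$ generated by $\cS-p_j$ has $\delta(\cC)\ge d/4$ for each $j$. With $v=(-s_j,1,0)$,
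\begin{equation}\label{eq:diff}
\frac L\alpha(p_i-p_j)=(i-j)v+\Big(-\frac{(i-j)^2}{2L},\,0,\,\frac{\xi_i-\xi_j}d\Big).
\end{equation}
The cone $\cC$ contains a vector within $O(\ell/L)$ of $v$. If $j+\ell\le L$, take $i=j+\ell$ in \eqref{eq:diff}. Otherwise $s_j\ge1-\ell/L$, and $p_0'-p_j=(-1,1,0)+O(\alpha)$ will do. In the same way, using $i=j-\ell$ or the point $-p_0'$, the cone contains a vector within $O(\ell/L)$ of $-v$.

For $c\in\{1,\dots,d\}$, choose $i$ with $|i|\le L$ and $|i-j|\le\ell$ such that $\xi_i$ differs from $\xi_j$ exactly in coordinate $c$. Cancel the term $(i-j)v$ in \eqref{eq:diff} using the vectors just found, and multiply by $d/2$. This gives a vector of $\cC$ within $O(d\ell^2/L)$ of $-\xi_j(c)\,e_{c+2}$, where $e_1,\dots,e_n$ is the standard basis.

Let $B$ have these $d$ vectors of $\cC$ as columns, and let $U$ have the orthonormal columns $-\xi_j(c)\,e_{c+2}$. For $C_0$ large, $B-U$ has operator norm at most $1/10$. The vector $h=B(U^Tg)_+$, with the positive part taken entrywise, lies in $\cC$. It satisfies
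\[
\E\ip gh=\tfrac12\tr(U^TB)\ge0.45\,d,\qquad\E\|h\|^2\le0.605\,d .
\]
By \eqref{eq:delta}, $\delta(\cC)\ge0.295\,d\ge d/4$.

\emph{The two norms.} Divide $p_i$ by its first coordinate to obtain $\hat p_i=(1,\sigma_i,\zeta_i)$. Then
\[
\sigma_{i+1}-\sigma_i\ge\frac\alpha L,\qquad|\sigma_i|\le2\alpha,\qquad\|\zeta_i\|\le\frac{2\alpha}{L\sqrt d}.
\]
Hence every $u\in\R^d$ with $\|u\|\le\sqrt d/8$ satisfies
\begin{equation}\label{eq:wiggle}
|\ip u{\zeta_i-\zeta_j}|\le\tfrac12|\sigma_i-\sigma_j| .
\end{equation}
Put $\lambda_i=3^{i+L}$, so that $\lambda_i\alpha\le1/100$. Define $\phi_{-L}=1$ and $\phi_{i+1}=\phi_i+\frac32\lambda_i(\sigma_{i+1}-\sigma_i)$. Then $1\le\phi_i\le1.06$. For $\|u\|\le\sqrt d/8$, let
\[
w_j(u)=\big(\phi_j-\lambda_j(\sigma_j+\ip u{\zeta_j}),\ \lambda_j,\ \lambda_ju\big).
\]
We have
\[
\ip{w_j(u)}{\hat p_i}=\phi_j+\lambda_j\big(\sigma_i-\sigma_j+\ip u{\zeta_i-\zeta_j}\big).
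\]
This number is at least $0.94$ and equals $\phi_j$ when $i=j$. By \eqref{eq:wiggle}, it never exceeds $\phi_i$. Indeed, $\phi_i-\phi_j\ge\frac32\lambda_j(\sigma_i-\sigma_j)$ for $i>j$, and $\phi_j-\phi_i\le\frac12\lambda_j(\sigma_j-\sigma_i)$ for $i<j$. Therefore the norm
\[
f_1(z)=\max\Big\{\tfrac12\|z\|,\ \max_{j,u}|\ip{w_j(u)}z|\Big\}
\]
satisfies $f_1(\hat p_j)=\phi_j$ and $w_j(u)\in\partial f_1(p_j)$.

The polar of $\cD(f_1,p_j)$ thus contains $8w_j(u)/\lambda_j=(\theta,8,8u)$, where $|\theta|\le9$. Choose $8u$ to be the projection of the last $d$ coordinates $\bar g$ of $g$ onto the ball of radius $\sqrt d$. Since $\E(\|\bar g\|-\sqrt d)^2\le2$,
\[
\delta(f_1,\pm p_j)\le\E(|g_1|+9)^2+65+2\le170 .
\]
Also $\chi(f_1)\le C9^L\sqrt d$, so $\log(2+\log\chi(f_1))\le Cn$. Exchanging the first two coordinates gives a norm $f_2$ with the same properties at the points $\pm p_j'$.
\end{proof}

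\end{document}
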